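\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\x}{{\bf x}}

\title{Can Deep Neural Networks Fail at Every Global Optimum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks have global optima that fit the training data and predict nothing else. Such optima coexist with good ones, and weight decay is expected to choose between them. Does it choose correctly? We show that for Sigmoid, Tanh, Softplus, SiLU and GELU networks, depth can force the wrong choice. We give a noiseless binary classification problem on $\{0,1\}^d$ that one hidden layer learns from polynomially many samples. For wide networks with $K$ hidden layers, $K$ above a constant, we prove that: 1) for every strength of weight decay and every training set of size at most $d^{\,c\min\{K,\log d\}}$, every global optimum is asymptotically no better than the zero function, 2) this exponent is sharp up to a constant factor at all polynomial depths. Extra layers can therefore make the sample complexity superpolynomial. For ReLU and Parametric ReLU networks it remains polynomial in $d$ and $K$. The proof converts a smooth network of small norm, of any width and depth, into a short multiparty communication protocol.
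\end{abstract}

\section{Introduction}

A network that minimizes its training cost need not be a good model. Guan \cite{guan} made this concrete with networks of any depth that match the data on a grid and vanish, or nearly vanish, away from it. M\"ucke and Steinwart \cite{ms} constructed bad minimizers for random samples. These are existence results: good minimizers may be available as well, and since the bad ones consist of steep spikes, one expects a penalty on the weights to remove them. Kohler and Krzy\.zak \cite{kk} showed that all well-fitting networks can fail, but their labels are pure noise. We prove that, for a simple target with exact labels, the penalty can remove all the \emph{good} minimizers.

Let the target be $g:\{0,1\}^d\to[-1,1]$, and let the training set be $\{\x_l,g(\x_l)\}_{l=1}^n$. A network with activation function $a$ and $K$ hidden layers of width $H$ computes
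\[
z_1=W_1\x+b_1,\qquad z_{\ell+1}=W_{\ell+1}\,a(z_\ell)+b_{\ell+1}\quad(1\le \ell\le K),\qquad f(\x)=z_{K+1}\in\mathbb{R}.
\]
The cost function is the mean absolute error ($q=1$) or the mean squared error ($q=2$), with weight decay of strength $\lambda>0$:
\begin{equation}\label{cost}
\frac1n\sum_{l=1}^n\big|f(\x_l)-g(\x_l)\big|^q+\lambda R,\qquad R=\sum_{\ell=1}^{K+1}\|W_\ell\|_F^2 .
\end{equation}
The biases are not penalized. We call a network a \emph{global optimum} if its cost is within $\lambda$ of the infimum of \eqref{cost}. Such networks always exist, and they include all exact minimizers. The test error under a distribution $\mu$ is $\err_\mu(f)=\E_\mu|f-g|$. We say that $g$ is \emph{learned to error $\epsilon$ from $n$ samples} if, for some $\lambda>0$ and independent $\x_l\sim\mu$, the supremum of $\err_\mu$ over the global optima has expectation at most $\epsilon$.

We call $a:\mathbb{R}\to\mathbb{R}$ \emph{smooth} if the following hold for some $M\ge1$.
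\begin{itemize}
\item[(A1)] $a$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le1$, and $|a'|\le M$ on the strip.
\item[(A2)] Some combination $\sigma(t)=c_0+c_1a(t)+c_2a(t+1)$ satisfies $|\sigma(t)-{\bf 1}_{t>0}|\le Me^{-|t|/2}$ on $\mathbb{R}$.
\end{itemize}
Sigmoid and Tanh are smooth, with $c_2=0$. So are Softplus, SiLU and GELU, with $\sigma(t)=a(t+1)-a(t)$. We write $\kappa$ for the Lipschitz constant of $a$ on $\mathbb{R}$. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line.

Our main result is Theorem \ref{main}. For one target, one input distribution, sufficiently wide networks and $K\le d^{O(1)}$, it gives the first row of the following table of sample complexities. The second row is Proposition \ref{relu}.
\begin{center}
\begin{tabular}{l*{3}{c}}
Hidden layers & $K=1$ & $C\le K\le\log d$ & $K\ge\log d$\\
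\hline
Smooth activation & $d^{O(1)}$ & $d^{\Theta(K)}$ & $d^{\Theta(\log d)}$\\
ReLU, Parametric ReLU & $d^{O(1)}$ & $d^{O(1)}$ & $d^{O(1)}$
\end{tabular}
\end{center}

The closest earlier work is that of Parkinson, Ongie, Willett, Shamir and Srebro \cite{powss}. For norm-controlled ReLU networks, they showed that a second hidden layer can reduce the sample complexity from exponential to polynomial, and that there is no separation in the reverse direction. To our knowledge, Theorem \ref{main} is the first reverse depth separation for scalar targets. We follow their plan of combining an interpolant of small norm with a proof that small norm is incompatible with approximating the target. Timor, Vardi and Shamir \cite{tvs} and Jacot \cite{jacot} showed that depth pushes minimum-norm ReLU networks towards rank one. This can be harmful for vector-valued targets, but a scalar target already has rank one.

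Section \ref{sec2} constructs the interpolant, and Section \ref{sec3} limits what networks of comparable norm can compute. Section \ref{sec4} proves the lower bound and the matching upper bound. Section \ref{sec5} treats ReLU and Parametric ReLU, and Section \ref{sec6} concludes.

\section{A Trick That Makes Overfitting Cheap at Large Depth}\label{sec2}

Guan \cite[Theorem 2.1]{guan} deepens a network by sending one number through neurons that operate in their nearly linear range. We give each such layer a gain larger than one, so that the gains multiply while the penalties only add. For ReLU, this rescaling follows from homogeneity and is used in \cite{tvs,jacot}. For a smooth activation, we keep the growing signal in the linear range by spreading it over the whole layer.

\begin{theorem}\label{attach}
Let $a$ be smooth and let $K,D\ge2$ be integers. Let
\[
u(\x)=v\cdot a(W_1\x+b_1)+v_0,\qquad F(t)=\beta\cdot a(\alpha t+\alpha_0)
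\]
be networks on $\{0,1\}^d$ and on $\mathbb{R}$, each with one hidden layer of at most $D$ neurons. Suppose that $\|v\|$, $\|\alpha\|$, $\|\beta\|$ and $\max|u|$ are at most $D$, and that $H\ge(KD)^C$. Then there is a function $\tilde u$, independent of $F$, such that $\max|\tilde u-u|\le1/8$ and $F\circ\tilde u$ is computed by a network with $K$ hidden layers and
\[
R\le\|W_1\|_F^2+1+\kappa^{-2}K\Lambda^{2/K},\qquad \Lambda=2(1+\kappa)^2D^6 .
\]
\end{theorem}

\begin{proof}
Choose $b$ with $\kappa':=|a'(b)|\ge2^{-1/K}\kappa$, and let $e=H^{-1/2}(1,\dots,1)$. If a layer has input $(b,\dots,b)+te$, then
\[
\psi(t)=\sqrt H\,\frac{a(b+t/\sqrt H)-a(b)}{a'(b)}
\]
is an affine function of its output, with a coefficient vector of norm $1/\kappa'$. Cauchy's estimate gives $|a''|\le M$ on $\mathbb{R}$, so $|\psi(t)-t|\le Ct^2/\sqrt H$.

Define $\gamma>1$ by $\gamma^{K-1}=(1+\kappa)D^3$, and set
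\[
t_2=\frac{\gamma u}{\kappa'D},\qquad t_{\ell+1}=\gamma\psi(t_\ell),\qquad \tilde u_\ell=\kappa'D\gamma^{1-\ell}t_\ell,\qquad\tilde u=\tilde u_K .
\]
Then $\tilde u_2=u$ and $|\tilde u_{\ell+1}-\tilde u_\ell|\le CD^2\tilde u_\ell^2/\sqrt H$ for $\ell<K$. By the assumption on $H$, this is at most $1/(8K)$ whenever $|\tilde u_\ell|\le2D$. Induction gives $|\tilde u-u|\le1/8$.

The first hidden layer is that of $u$. For $2\le\ell<K$, layer $\ell$ has input $(b,\dots,b)+t_\ell e$, which requires $\|W_\ell\|_F\le\gamma/\kappa'$. Layer $K$ consists of $D^2$ copies of the neurons $a(\alpha\tilde u+\alpha_0)$, and each copy has output weights $\beta/D^2$. Unused neurons have zero weights. Thus $\|W_{K+1}\|_F\le1$ and $\|W_K\|_F\le D^3\gamma^{2-K}\le\gamma/\kappa'$. Finally,
\[
(K-1)\gamma^2/\kappa'^2\le\kappa^{-2}K(2\gamma^K)^{2/K},\qquad 2\gamma^K\le2\gamma^{2(K-1)}=\Lambda .\qedhere
\]
\end{proof}

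The first layer can be made inexpensive too, by the classical use of finite differences \cite{pinkus}. The \emph{weight} of a multilinear polynomial with integer coefficients is the sum of their absolute values.

\begin{prop}\label{poly}
Let $a$ be smooth and let $r,S\ge1$ be integers. Every polynomial $P$ of degree at most $r$ and weight at most $S$ equals $v\cdot a(W_1\x+b_1)+v_0$ on $\{0,1\}^d$, with at most $2^rS$ neurons, $\|W_1\|_F\le1$ and $\|v\|\le(2^rS)^{Cr}$.
\end{prop}

\begin{proof}
Put $Q=2^rS$, and let $\Delta_h$ be the forward difference with step $h$. For a set $J$ of $k$ coordinates, $1\le k\le r$,
\begin{equation}\label{mono}
\sum_{I\subseteq J}(-1)^{k-|I|}\,a\Big(b+\frac1Q\sum_{j\in I}x_j\Big)=\Delta_{1/Q}^ka(b)\prod_{j\in J}x_j ,
\end{equation}
because the terms cancel in pairs if some $x_j$ is zero. We need a point $b$ where the constant on the right is not too small.

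Take an integer $h\le Cr$ with $2^rMe^{-h/4}\le1/2$. By (A2), $|\Delta_h^k\sigma(h/2-kh)|\ge1/2$, so $\sup|\Delta^k_ha|\ge c$. The operator $\Delta_h$ is a sum of $hQ$ translates of $\Delta_{1/Q}$. Hence some $b$ satisfies $|\Delta_{1/Q}^ka(b)|\ge c(hQ)^{-k}\ge Q^{-Cr}$.

Apply \eqref{mono} to each nonconstant monomial of $P$. This uses at most $Q$ neurons, with $\|W_1\|_F^2\le Q\cdot r/Q^2\le1$ and $\|v\|\le Q^{Cr}$.
\end{proof}

For $F$ we use spikes like those in \cite[Section 5]{guan}. Let $\phi(t)=\sigma(L(t+\frac12))-\sigma(L(t-\frac12))$ with $L>0$, which takes four neurons. By (A2), for integers $j$ and $k$,
\begin{equation}\label{spike}
|t-k|\le1/4\quad\Longrightarrow\quad|\phi(t-j)-{\bf 1}_{j=k}|\le2Me^{-L/8}.
\end{equation}

\begin{prop}\label{memo}
Let $a$ be smooth, $K,d\ge2$ and $H\ge(Knd)^C$. Every training set of size $n$ is fitted exactly by a network with $R\le\kappa^{-2}K\Lambda^{2/K}+2$, where $\Lambda=(nd)^C$. Consequently, for every $\lambda>0$, every global optimum satisfies
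\begin{equation}\label{cheap}
R\le\kappa^{-2}K\Lambda^{2/K}+3 .
\end{equation}
\end{prop}

\begin{proof}
Discard repeated inputs. For a uniformly random $w\in\{1,\dots,n^2\}^d$, two given inputs have the same inner product with $w$ with probability at most $n^{-2}$. So we can fix $w$ such that the integers $k_l=w\cdot\x_l$ are distinct.

Represent $u(\x)=w\cdot\x$ by Proposition \ref{poly}, with $r=1$ and $S=dn^2$. Let $\tilde u$ come from Theorem \ref{attach} with $D=\lceil(nd)^C\rceil$, and take $L=8\log(4Mn)$. By \eqref{spike}, the matrix $\big(\phi(\tilde u(\x_l)-k_j)\big)_{l,j}$ is within $1/2$ of the identity in the maximum row sum norm. Hence there are coefficients $|y_j|\le2$ such that $F(t)=\sum_jy_j\phi(t-k_j)$ satisfies $F(\tilde u(\x_l))=g(\x_l)$ for all $l$. Theorem \ref{attach} applies to this $F$ and gives the first claim.

The cost of this network is $\lambda$ times its value of $R$. Comparing a global optimum with it gives \eqref{cheap}.
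\end{proof}

\section{Limits of Networks with Small Weights}\label{sec3}

For any network, put $\gamma_\ell=\kappa\|W_\ell\|_F$, $G_1=1$ and $G_\ell=\gamma_2\cdots\gamma_\ell$. We call $G_{K+1}$ the \emph{gain}. The map from $z_\ell$ to $f$ has Lipschitz constant at most $\gamma_{\ell+1}\cdots\gamma_{K+1}$.

The right side of \eqref{cheap} tends to infinity with $K$. We first check that a network cannot usefully concentrate this budget in a few layers.

\begin{prop}\label{budget}
Suppose that $\Lambda,d\ge2$ and that a network satisfies \eqref{cheap}. Then $G_{K+1}\le C\Lambda$. Moreover, either $f$ varies by at most $1/d$ on $\{0,1\}^d$, or
\[
\|W_\ell\|_F^2\le C\Lambda^{2/K}\log(\Lambda d)\quad\text{for all }\ell .
\]
\end{prop}

\begin{proof}
We have $\sum_\ell\gamma_\ell^2\le K\Lambda^{2/K}+3\kappa^2$. The AM--GM inequality gives
\[
G_{K+1}^2\le(\Lambda^{2/K}+3\kappa^2/K)^K\le e^{3\kappa^2}\Lambda^2 .
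\]
If $f$ varies by more than $1/d$, then $\gamma_1\cdots\gamma_{K+1}\ge\kappa d^{-3/2}$, since the cube has diameter $\sqrt d$. Using $K(\Lambda^{2/K}-1)\le2\Lambda^{2/K}\log\Lambda$, we obtain
\[
\sum_{\ell=1}^{K+1}\big(\gamma_\ell^2-1-\log\gamma_\ell^2\big)\le2\Lambda^{2/K}\log\Lambda+3\kappa^2+\log(d^3/\kappa^2).
\]
Each summand is nonnegative and at least $\gamma_\ell^2/2-1$, which proves the claim.
\end{proof}

Smooth networks of constant depth with controlled weights can be approximated by polynomials of low degree \cite{rwl}. That approach is not available here, since the networks of Section \ref{sec2} already approximate the parity of all $d$ bits with $\Lambda=d^C$. We use multiparty communication instead.

In a \emph{$p$-party protocol} there are $p$ inputs, and player $j$ sees all of them except the $j$th. The players take turns writing bits on a common board, and the output is a function of the board. Local computation is free. H\aa stad and Goldmann \cite{hg} observed that polynomials of degree less than $p$ are easy in this model, because each monomial is visible to some player. We combine this idea with a low-rank splitting of each layer. Once the few expanding directions of the earlier layers are fixed at announced values, the next layer is holomorphic on a fixed ball, whatever the depth.

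\begin{theorem}\label{protocol}
Let $a$ satisfy (A1), and let $E\ge1$, $G\ge2$ and $0<\delta\le1$. Consider a network of any width and depth with $G_{K+1}\le G$ and $\|W_\ell\|_F^2\le E$ for $\ell\ge2$. Suppose
\[
z_1=z^0+u_1+\dots+u_p,\qquad\|u_j\|\le\eta,\qquad(2p\eta)^p\le\frac{\kappa}{8M}\Big(\frac\delta G\Big)^2,
\]
where $z^0$ is a fixed real vector and the real vectors $u_1,\dots,u_p$ are the inputs. Then a deterministic $p$-party protocol computes $f$ to within $\delta$ using at most $Cp^2E\log^2(G/\delta)$ bits.
\end{theorem}

\begin{proof}
We may assume that $\gamma_\ell>0$ for all $\ell\ge2$, since otherwise $f$ is constant. Set
\[
\ell_0=\min\big\{K+1,\;1+\lceil\log_2(2G/\delta)\rceil\big\},\qquad\xi=\frac{\delta}{2\ell_0G},\qquad k=\big\lceil M^2\max\{E,4/\kappa^2\}\big\rceil .
\]
Since $\ell_0\le2G/\delta$ and $\kappa\le M$, the hypothesis gives $p\eta<1$ and $(M/\kappa)(2p\eta)^p\le\xi/2$.

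Keep the $k$ largest singular values of $W_\ell$ to write $W_\ell=A_\ell+T_\ell$. Then $A_\ell$ has rank at most $k$ and $\|T_\ell\|_{\rm op}\le\|W_\ell\|_F/\sqrt k$, so
\begin{equation}\label{tail}
M\|T_\ell\|_{\rm op}\le\min\{1,\gamma_\ell/2\},\qquad\ell\ge2.
\end{equation}
Also $T_{K+1}=0$, because $W_{K+1}$ has one row.

The players will determine real vectors $q_2,\dots,q_{\ell_0}$ in turn. Given these, define for complex vectors $w$ with $\|w\|\le1$
\[
Z_1(w)=z^0+w,\qquad Z_\ell(w)=T_\ell\,a(Z_{\ell-1}(w))+q_\ell+b_\ell .
\]
Each $Z_\ell(0)$ is real. Whatever the $q_\ell$ are, $Z_\ell$ is holomorphic and
\begin{equation}\label{holo}
\|Z_\ell(w)-Z_\ell(0)\|\le\min\{1,\,2^{1-\ell}G_\ell\}.
\end{equation}
Indeed, if \eqref{holo} holds for $\ell-1$, then all coordinates of $Z_{\ell-1}(w)$ lie in the strip of (A1). There $a$ is $M$-Lipschitz, and \eqref{tail} gives \eqref{holo} for $\ell$.

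Write $u_J=\sum_{j\in J}u_j$ for $J\subseteq\{1,\dots,p\}$, and let $u_*$ be the full sum. Suppose $q_2,\dots,q_{\ell-1}$ are known to all players. We show how they find $q_\ell$ with
\begin{equation}\label{goal}
\|q_\ell-A_\ell\,a(Z_{\ell-1}(u_*))\|\le\xi G_\ell .
\end{equation}
The map $\Psi(w)=A_\ell\big[a(Z_{\ell-1}(w))-a(Z_{\ell-1}(0))\big]$ is known to all, and $\|\Psi\|\le(M/\kappa)G_\ell$ by \eqref{holo}. Consider
\[
\Theta(t)=\sum_{J}(-1)^{p-|J|}\,\Psi(tu_J),\qquad|t|\le\frac1{p\eta}.
\]
This function is holomorphic and bounded by $2^p(M/\kappa)G_\ell$. It vanishes to order at least $p$ at zero, because the alternating sum annihilates polynomials of degree less than $p$. The Schwarz lemma gives
\[
\|\Theta(1)\|\le(M/\kappa)(2p\eta)^pG_\ell\le\xi G_\ell/2 .
\]
Assign each proper subset $J$ to the first player $j\notin J$, who can evaluate $\Psi(u_J)$. Let $v_j$ be the sum of $-(-1)^{p-|J|}\Psi(u_J)$ over the subsets assigned to $j$. Then $\Psi(u_*)=\Theta(1)+\sum_jv_j$.

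The real vector $v_j$ lies in the range of $A_\ell$ and has norm at most $2^p(M/\kappa)G_\ell$. Using a fixed net of this ball of dimension at most $k$, player $j$ announces a point $\hat v_j$ within $\xi G_\ell/(2p)$ of $v_j$. This takes at most $Ck(p+\log(1/\xi))$ bits. The vector $q_\ell=A_\ell a(Z_{\ell-1}(0))+\sum_j\hat v_j$ satisfies \eqref{goal}.

It remains to compare with the true network. By \eqref{goal}, the errors $e_\ell=\|Z_\ell(u_*)-z_\ell\|$ satisfy $e_1=0$ and $e_\ell\le\gamma_\ell e_{\ell-1}+\xi G_\ell$. Hence $e_\ell\le\ell\xi G_\ell$. The players feed the known vector $Z_{\ell_0}(0)$ through the remaining layers and output the result. If $\ell_0<K+1$, then \eqref{holo} bounds the output error by
\[
\big(\ell_0\xi+2^{1-\ell_0}\big)G_{\ell_0}\cdot\frac{G_{K+1}}{G_{\ell_0}}\le\delta .
\]
If $\ell_0=K+1$, then $Z_{\ell_0}$ is constant and the error is at most $\ell_0\xi G\le\delta$. The number of bits is at most $C\ell_0pk(p+\log(1/\xi))\le Cp^2E\log^2(G/\delta)$.
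\end{proof}

\section{Networks with Smooth Activation Functions}\label{sec4}

\subsection{An Image Classification Problem}\label{problem}

View $\x\in\{0,1\}^d$ as a black-and-white image with $N$ rows and $p$ columns, where
\[
d=Np,\qquad2\le p\le\tfrac1{40}\log_2d,
\]
and $d$ is large. The label records whether the number of entirely white rows is even or odd:
\[
P(\x)=\sum_{i=1}^N\prod_{j=1}^px_{ij},\qquad g(\x)=(-1)^{P(\x)} .
\]
The zero function has test error $1$.

Let $s=\lceil d^{1/4}\rceil$, and define $P$ and $g$ in the same way on images with $s$ rows. We use two known bounds for protocols on these images, in which player $j$ sees every column except the $j$th.
\begin{itemize}
\item Babai, Nisan and Szegedy \cite{bns}: if $Z$ is the set of inputs on which a deterministic protocol produces a given transcript, then $|\E[g{\bf 1}_Z]|\le e^{-s/4^p}$ under the uniform distribution.
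\item Sherstov \cite{sherstov}: a randomized protocol that decides whether $P=0$, with error probability at most $1/3$ on every input, needs $\Omega(\sqrt s/(2^pp))$ bits.
\end{itemize}

\begin{prop}\label{hard}
Let $\nu_2$ be the uniform distribution on images with $s$ rows. For large $d$ there is a distribution $\nu_1$ on such images, supported on $\{P\le1\}$, with the following property. For $i=1,2$, the output $\Pi\in[-1,1]$ of any deterministic protocol with at most $d^{1/40}$ bits satisfies $|\E_{\nu_i}[g\Pi]|\le d^{-1/40}$.
\end{prop}

\begin{proof}
For $\nu_2$, sum the first bound over the transcripts and use $s/4^p\ge d^{1/5}$.

Suppose that $\nu_1$ does not exist. It suffices to consider outputs $\pm1$, which give a finite set of functions closed under negation. By the minimax theorem, there is a random protocol with at most $d^{1/40}$ bits such that $\E[g(\x)\Pi(\x)]\ge d^{-1/40}$ whenever $P(\x)\le1$. A majority vote over $O(d^{1/20}\log d)$ runs distinguishes $P=0$ from $P=1$ with error probability at most $1/d$.

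We remove the restriction $P\le1$ by isolation, as in \cite{vv}. For each $t=0,\dots,\lceil\log_2s\rceil$, repeat the following a constant number of times: keep each row with probability $2^{-t}$, set the other rows to zero, and run the protocol. Answer ``$P>0$'' if some run reports $P=1$. If $P=0$, all runs are correct with high probability. If $2^{t-1}<P\le2^t$, each trial at level $t$ keeps exactly one white row with probability at least $1/(2e)$. So $O(d^{3/40}\log^2d)$ bits suffice to decide whether $P=0$. This contradicts Sherstov's bound, which is $\Omega(d^{1/10}/\log d)$.
\end{proof}

We now define two distributions on full images. Choose a uniformly random set $I$ of $s$ rows. For $\mu_1$, fill these rows according to $\nu_1$ and set the others to zero. On the support of $\mu_1$ we have $g=1-2P$, so the task is simply to detect a white row. For $\mu_2$, fill the rows in $I$ according to $\nu_2$ and the others uniformly and independently. Thus $\mu_2$ is the uniform distribution on $\{0,1\}^d$.

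\begin{theorem}\label{main}
Let $a$ be smooth, $d\ge C$, $i\in\{1,2\}$, $K\ge i$ and $m=\min\{K,p\}$.
\begin{itemize}
\item[(a)] Suppose $m\ge C$, $n\le d^{\,cm}$ and $H\ge(Knd)^C$. For every training set of size $n$ and every $\lambda>0$, every global optimum satisfies
\[
\err_{\mu_i}(f)\ge1-3d^{-1/40}.
\]
\item[(b)] Suppose $0<\epsilon<1$ and $n,H\ge(Kd^{\,m}/\epsilon)^C$. Then $g$ is learned to error $\epsilon$ from $n$ samples of $\mu_i$.
\end{itemize}
\end{theorem}

The table in the introduction is the case $i=1$, $p=\lfloor\frac1{40}\log_2N\rfloor$. Under the uniform distribution, the same separation holds with two hidden layers in place of one.

\subsection{Failure of Every Global Optimum}

\begin{proof}[Proof of Theorem \ref{main}(a)]
For $m\ge C$ and $n\le d^{\,cm}$, Proposition \ref{memo} gives \eqref{cheap} with $\Lambda=d^{\,m/100}$. We have $\Lambda\le d^{\,p/100}$ and $\Lambda^{2/K}\le d^{1/50}$. By Proposition \ref{budget}, for large $d$, either $f$ varies by at most $1/d$, or
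\begin{equation}\label{small}
G_{K+1}\le d^{\,p/50}\quad\text{and}\quad\|W_\ell\|_F^2\le d^{1/45}\ \text{ for all }\ell .
\end{equation}

Assume \eqref{small}. Let $\omega(I)$ be the sum of the squared norms of the columns of $W_1$ that belong to pixels in the rows $I$. Its mean is at most $sd^{1/45}/N$. By Markov's inequality, $\omega(I)\le sd^{1/20}/N$ with probability at least $1-d^{-1/40}$.

Fix such an $I$ and all pixels outside it. Then $z_1=z^0+u_1+\dots+u_p$, where $u_j$ is the contribution to $W_1\x$ of the $s$ free pixels in column $j$ of the image. By the Cauchy--Schwarz inequality,
\[
\|u_j\|\le\eta:=sd^{1/40}/\sqrt N,\qquad 2p\eta\le4p^{3/2}d^{-9/40}\le d^{-1/5}.
\]
Take $\delta=1/d$, $G=d^{\,p/50}$ and $E=d^{1/45}$. Then $(2p\eta)^p\le d^{-p/5}$, while $(\delta/G)^2=d^{-2-p/25}$. So Theorem \ref{protocol} applies for $p\ge20$ and large $d$. It gives a protocol that computes $f$ to within $1/d$ using at most $Cd^{1/45}\log^6d\le d^{1/40}$ bits. If instead $f$ varies by at most $1/d$, a protocol with no communication does the same for every $I$.

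Let $\bar f$ be $f$ clipped to $[-1,1]$, and clip the output of the protocol in the same way. The fixed rows change $g$ only by a constant sign. Proposition \ref{hard} therefore bounds the conditional expectation of $g\bar f$ by $d^{-1/40}+1/d$. Including the exceptional sets $I$, we get $\E_{\mu_i}[g\bar f]\le3d^{-1/40}$. Since $g=\pm1$, we have $|f-g|\ge|\bar f-g|=1-g\bar f$, and the claim follows.
\end{proof}

\begin{remark}
For small $\lambda$ this failure is overfitting: the training error of a global optimum is at most $\lambda$ times the right side of \eqref{cheap}. The proof uses only \eqref{cheap}, so it also covers interpolants of minimal norm, and any $\lambda$ chosen with knowledge of the test distribution. By Jensen's inequality, the mean squared test error is also at least $1-o(1)$.
\end{remark}

\begin{remark}
Optimizing the depth together with the weights does not help. Suppose \eqref{cost} is minimized over all $K\ge1$, with $H\ge(nd)^C$. Proposition \ref{memo} at depth $\lceil\log(nd)\rceil$ shows that every global optimum has $R\le C\log(nd)$. Its gain is then at most $e^{\kappa^2R/2}\le(nd)^C$. For $p\ge C$ and $n\le d^{\,cp}$ this implies \eqref{small}, and hence the conclusion of (a).
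\end{remark}

\subsection{A Matching Upper Bound}

We need a generalization bound that is polynomial in the depth and allows arbitrary biases and nonhomogeneous activations. We adapt the exponential moment argument of Golowich, Rakhlin and Shamir \cite{grs}.

\begin{prop}\label{learn}
Let $a$ be any activation with Lipschitz constant $\kappa>0$. Let $R_0\ge1$, $0<\epsilon<1$ and $0<\lambda\le\epsilon^2/(12R_0)$. Suppose that a network of the given depth and width has $R\le R_0$ and is within $\lambda$ of a target $g$ on the support of $\mu$. Put
\[
B=\max\Big\{1,\ \frac1\kappa\Big(\frac{\kappa^2(R_0+2)}{K+1}\Big)^{(K+1)/2}\Big\}.
\]
Then $g$ is learned to error $\epsilon$ from $n\ge(40KB\sqrt d/\epsilon)^3$ samples of $\mu$.
\end{prop}

\begin{proof}
A global optimum has cost at most $\lambda(R_0+2)\le\epsilon^2/4$. So its mean absolute training error is at most $\epsilon/2$, and $R\le R_0+2$. The AM--GM inequality gives $\|W_1\|_FG_{K+1}\le B$. Since $|f|\le2$ at some training input, also $|f(0)|\le3B\sqrt d$. We bound the Rademacher complexity of all networks with these last two properties.

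Let $\Phi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at zero. Define subsets of $[-1,1]^n$ by
\[
U_1=\big\{(w\cdot\x_l/\sqrt d)_{l\le n}:\|w\|\le1\big\},\qquad U_{\ell+1}=\operatorname{conv}\{\varphi(y):\varphi\in\Phi,\ y\in U_\ell\}.
\]
If a neuron in layer $\ell$ has incoming weights $w$ and input $z(\x)$, then
\[
\big(z(\x_l)-z(0)\big)_{l\le n}\in\sqrt d\,\|w\|\,\gamma_1\cdots\gamma_{\ell-1}\,U_\ell .
\]
This follows by induction. The functions $y\mapsto\pm(a(b+ty)-a(b))/(\kappa t)$ belong to $\Phi$, and $\sum_j|v_j|\|w_j\|\le\|v\|\|W_\ell\|_F$ for any vector $v$, where $w_j$ are the rows of $W_\ell$. In particular, the values of $f-f(0)$ lie in $B\sqrt d\,U_{K+1}$.

Let $X_\ell=\sup_{y\in U_\ell}\sum_l\varepsilon_ly_l$, where the $\varepsilon_l$ are independent random signs. For $0<\tau\le1$, functions with slope $\pm1$ on consecutive intervals of length $\tau$ form a $\tau$-net of $\Phi$ with at most $e^{4/\tau}$ elements. The contraction inequality \cite[(4.20)]{lt} states that
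\[
\E\exp\Big(\tau\sup_{y\in U_\ell}\sum_l\varepsilon_l\varphi(y_l)\Big)\le\E e^{\tau X_\ell}\qquad(\varphi\in\Phi).
\]
Summing over the net gives $\E e^{\tau X_{\ell+1}}\le e^{n\tau^2+4/\tau}\,\E e^{\tau X_\ell}$. Also $\E X_1\le\sqrt n$, so the bounded differences inequality gives $\E e^{\tau X_1}\le e^{\tau\sqrt n+n\tau^2/2}$. With $\tau=n^{-1/3}$, Jensen's inequality yields $\E X_{K+1}\le7Kn^{2/3}$.

Including the constant $f(0)$, the Rademacher complexity is at most $10KB\sqrt d\,n^{-1/3}$. By symmetrization and contraction, the largest excess of test error over mean absolute training error has expectation at most twice this, which is at most $\epsilon/2$.
\end{proof}

\begin{theorem}\label{sym}
Let $a$ be smooth, $K\ge2$ and $0<\epsilon<1$. Let $P$ be any polynomial of degree at most $r$ and weight at most $S$, where $r,S\ge1$, and let $h:\mathbb{Z}\to[-1,1]$. If $n,H\ge\big(Kd(2^rS)^r/\epsilon\big)^C$, then $h\circ P$ is learned to error $\epsilon$ from $n$ samples of any distribution.
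\end{theorem}

\begin{proof}
Let $D=\lceil(K(2^rS)^r/\epsilon)^C\rceil$ with $C$ large, and put $L=\sqrt D$ and $\lambda=D^{-8}$. Represent $u=P$ by Proposition \ref{poly}, and let $F(t)=\sum_{|k|\le S}h(k)\phi(t-k)$. By \eqref{spike}, the network of Theorem \ref{attach} is within $2M(2S+1)e^{-L/8}\le\lambda$ of $h\circ P$. With $\Lambda=2(1+\kappa)^2D^6$, it has
\[
R\le R_0:=\kappa^{-2}K\Lambda^{2/K}+2\le CKD^6 ,
\]
so $\lambda\le\epsilon^2/(12R_0)$. Proposition \ref{learn} applies with
\[
B\le C\Big(\Lambda^{2/K}+\frac{4\kappa^2}{K+1}\Big)^{(K+1)/2}\le C\Lambda^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
If $K\ge p$, apply Theorem \ref{sym} with $r=p$ and $S=N$, noting that $(2^pN)^p\le d^{2p}$.

For smaller $K$ we count the white rows with a steep first layer. By (A2),
\[
u(\x)=\sum_{i=1}^N\sigma\Big(L_1\Big(\sum_{j=1}^px_{ij}-p+\frac12\Big)\Big)
\]
satisfies $|u-P|\le NMe^{-L_1/4}$, and its first layer has $\|W_1\|_F^2\le2dL_1^2$.

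If $2\le K<p$, take $L_1=4\log(8MN)$, so that $|u-P|\le1/8$ and $\|W_1\|_F^2\le d^2$. Repeat the proof of Theorem \ref{sym} with this $u$, with $S=N$, and with $D=\lceil(Kd/\epsilon)^C\rceil$. The bound \eqref{spike} still applies, and $R_0$ increases by at most $d^2$. Hence $B\le C\Lambda^2(Cd^2)^{(K+1)/2}\le(Kd^K/\epsilon)^C$.

If $K=1$, then the distribution is $\mu_1$, and $g=1-2P$ on its support. Use the network $1-2u$ with $L_1=(d/\epsilon)^C$. Proposition \ref{learn} applies with $\lambda=L_1^{-8}$, $R_0=CdL_1^2$ and $B\le CR_0$.
\end{proof}

\begin{remark}\label{acc}
Theorem \ref{sym} also explains why the separation is only quasi-polynomial. Beigel and Tarui \cite{bt} showed that every function in the circuit class $\mathsf{ACC}^0$ has the form $h\circ P$ with $r$ and $\log S$ at most $(\log d)^{O(1)}$. Such functions are therefore learned from $2^{(\log d)^{O(1)}}$ samples at every depth $2\le K\le d^{O(1)}$. A lower bound exceeding every quasi-polynomial would place the target outside $\mathsf{ACC}^0$. Proving this for a target with constant-depth threshold circuits of polynomial size is a long-standing open problem.
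\end{remark}

\section{Networks with ReLU and Parametric ReLU Activation Functions}\label{sec5}

Let $a(t)=t$ for $t\ge0$ and $a(t)=\rho t$ for $t<0$, where $|\rho|<1$. The case $\rho=0$ is ReLU. These neurons are equally nonlinear at every scale, so (A1) fails. So does the conclusion of Theorem \ref{main}(a). The following statement is in the spirit of the result of \cite{powss} for one and two hidden layers.

\begin{prop}\label{relu}
Suppose that a target $g$ is computed on the support of $\mu$ by a network with $K_0$ hidden layers, width $H_0$ and $\prod_\ell\|W_\ell\|_F\le B_0$, where $B_0\ge1$. For all $K\ge K_0$, $H\ge H_0$ and $0<\epsilon<1$, the target is learned to error $\epsilon$ from $n\ge(120KB_0\sqrt d/\epsilon)^3$ samples.
\end{prop}

\begin{proof}
As in \cite[Theorem 2.1]{guan}, attach $K-K_0$ layers with one neuron each, using weights $1$ and biases that keep their inputs positive. This preserves the function and the product of the norms. By homogeneity we may equalize the norms of the layers, which gives $R\le R_0:=(K+1)B_0^{2/(K+1)}$. Apply Proposition \ref{learn} with $\kappa=1$ and $\lambda=\epsilon^2/(12R_0)$. Here
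\[
B=\Big(B_0^{2/(K+1)}+\frac2{K+1}\Big)^{(K+1)/2}\le eB_0 .\qedhere
\]
\end{proof}

In the problem of Section \ref{problem}, $P=\sum_i(\sum_jx_{ij}-p+1)_+$, and $t_+=(a(t)+\rho a(-t))/(1-\rho^2)$. Moreover, $(-1)^P$ is a piecewise linear function of $P$ with $N$ pieces of slope $\pm2$. Thus Proposition \ref{relu} applies to $\mu_i$ with $K_0=i$ and $B_0\le d^C$, and $(Kd/\epsilon)^C$ samples suffice.

\section{Conclusions}\label{sec6}

Attaching layers to a smooth network preserves what it can approximate, but changes what its global optimum learns. The attached layers make it inexpensive to amplify one number, and one number is enough to identify a training input. They give no such discount to many nonlinear neurons working in parallel. In our example the penalty therefore rules out every network that generalizes until the sample size reaches $d^{\Theta(\min\{K,\log d\})}$, although one hidden layer succeeds with polynomially many samples. Replacing ReLU by Softplus, SiLU or GELU is enough to produce this effect.

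The results are asymptotic, and the constants are not optimized. The lower bound assumes a width at least polynomial in $n$, $d$ and $K$. It concerns global optima and does not say that gradient descent reaches them. It does show that a training method which generalizes on this problem, at these sample sizes, must fail to minimize \eqref{cost}. Theorem \ref{sym} relies on binary inputs, so the obstacle in Remark \ref{acc} may disappear on $[0,1]^d$. Whether the separation is exponential there is left open.

\end{document}
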